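\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\WMMS}{\mathsf{WMMS}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\ShareOut}{\mathsf{ShareOut}}
\newcommand{\Cascade}{\mathsf{Cascade}}

\title{Weighted Maxmin Share Allocation of Chores\\ When Cost Is Nonlinear in Workload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted maxmin share (WMMS) fairness for indivisible chores when each of $n$ agents has an additive workload and her own function that converts workload into cost. Suppose that these functions have elasticity between $\gamma$ and $\Gamma$, as $x^p$ does for $\gamma\le p\le\Gamma$. For fixed $0\le\gamma<\Gamma$, we prove that the best approximation ratio that can be guaranteed for all shares is $(1+o(1))\,n^{(\Gamma-\gamma)/2}$. For concave functions it is exactly $(1+\sqrt{4n-3})/2$ for every $n$. We also determine the best ratio for each individual share vector within a factor of $8^\Gamma$. All these guarantees are achieved by picking sequences, which see only how the agents rank the chores by workload. For additive costs our sequence is a $4$-approximation, whereas the ordinal guarantee in the literature is $O(\log n)$.
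\end{abstract}

\section{Introduction}

We consider how to divide indivisible chores among agents who bear unequal shares of the responsibility for them. The maxmin share (MMS) of Budish \cite{Bud11} asks an agent to partition the chores so that the worst bundle is as light as possible. Aziz, Chan and Li \cite{ACL19} adapted its weighted version, WMMS \cite{FGH19}, to chores. Here the agent proposes a bundle for everyone, and the cost of each bundle is divided by the share of its recipient. For additive costs, it is now known that all agents can be kept within a constant factor of their WMMS \cite{LWX25,NER26}.

Twice the work need not be twice the burden. An agent who must travel to a site pays little for a second job there, while an agent who tires may pay more for the second job than for the first. With equal shares this hardly matters. A partition that minimizes the largest workload also minimizes any nondecreasing function of it, so one can allocate by workload and ignore the conversion into cost. With unequal shares the conversion does matter, because WMMS compares ratios of costs with ratios of shares. Two agents may agree on the size of every chore and still disagree on how much work a double share calls for. This leads to our question. \emph{If the agents convert workload into cost in different ways, how much of the WMMS guarantee survives, and how does the answer depend on the extent of their disagreement?}

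\subsection*{Contributions}
We assume that multiplying a workload by $t\ge1$ multiplies its cost by a factor between $t^\gamma$ and $t^\Gamma$, where $0\le\gamma\le\Gamma$ and $\Gamma>0$. Let $\rho_n$ be the best WMMS ratio that can be guaranteed to $n$ such agents with arbitrary shares. We prove that
\[
n^{(\Gamma-\gamma)/2}\le\rho_n\le 8^\Gamma n^{(\Gamma-\gamma)/2},
\qquad\text{and}\qquad
\rho_n=(1+o(1))\,n^{(\Gamma-\gamma)/2}\ \text{ for fixed }\gamma<\Gamma
\]
(Theorem~\ref{thm:worst}). The exponent depends only on the width of the interval $[\gamma,\Gamma]$. For example, the ratio is bounded if all costs are linear in workload, and also if all are quadratic, but a mixture of the two can force $\sqrt n$. For bounded $\Gamma$, a constant guarantee survives exactly when $\Gamma-\gamma=O(1/\log n)$.

To prove this, we associate an explicit threshold with every share vector and show that it determines the best ratio for those shares within a factor of $8^\Gamma$ (Theorem~\ref{thm:vector} and Lemma~\ref{lem:power}). The algorithm lets groups of agents pick in increasing order of share. Each group leaves fewer chores than it has members, and these few chores are affordable for the next group.

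We then treat two restricted cases. For additive costs, the algorithm is a polynomial-time picking sequence with ratio $4$ (Corollary~\ref{cor:additive}). This answers the question of Li, Wang and Xing \cite{LWX25} of whether ordinal algorithms can beat $O(\log n)$, and it is below the ratio $4.12424$ obtained from full cost information in \cite{NER26}. For concave functions of workload, including setup costs and budget-additive costs, the best ratio is exactly $(1+\sqrt{4n-3})/2$ for every $n$ (Theorem~\ref{thm:concave}).

Finally, we drop the workloads altogether. For arbitrary monotone subadditive costs on $m$ chores, the ratio $\sqrt n+2\ln m$ is achievable (Theorem~\ref{thm:subadditive}). This is asymptotically optimal when $m\ge n$ and $\ln m=o(\sqrt n)$.

\section{Related Work}

Farhadi et al.\ \cite{FGH19} introduced WMMS for goods and showed that $1/n$ is the best guarantee under additive valuations. For additive chores, Aziz, Chan and Li \cite{ACL19} gave an $n$-approximation, a lower bound of $4/3$, and a constant approximation to the best ratio of a given instance. Wang, Li and Lu \cite{WLL24} obtained $O(\log n)$ with a picking sequence and found the exact ratio $(1+\sqrt3)/2$ for two agents. Li, Wang and Xing \cite{LWX25} placed the best ratio between $2$ and $12$, and Nguyen, Elbassioni and Rothe \cite{NER26} placed it between $e$ and $4.12424$. The algorithms in the last two papers use the numerical costs. The fact that WMMS is a cardinal notion is well known; see \cite{CSS22} for a comparison with ordinal alternatives. We are not aware of work that quantifies the effect of differing cost scales on its approximability for chores.

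For equal shares, round robin is a $2$-approximation under additive costs \cite{ARSW17}, and hence a $2^\Gamma$-approximation in our model. Li, Wang and Zhou \cite{LWZ23} studied non-additive chores with equal shares. They proved an upper bound of $\min\{n,\lceil\log m\rceil\}$ for subadditive costs, and a lower bound of $n$ for submodular costs when $m$ is large enough. Our proof for subadditive costs adapts their idea of repeatedly removing a large fraction of the remaining chores.

Picking sequences for chores are studied in \cite{ALW24,FH23}. Our subroutine for a single group is a variant of known constructions: divisor methods of apportionment are used as picking sequences in \cite{CSKS21}, and reversed weighted sequences for chores appear in \cite{FH23,WZZ23}. We also use the observation, standard in scheduling on related machines \cite{HLS77}, that any $r$ jobs have total size at most the combined capacity of the $r$ fastest machines. Hard instances with one large share and many small ones go back to \cite{FGH19}.

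\section{Preliminaries}

\subsection{Setting}
There is a set $N=[n]=\{1,\dots,n\}$ of agents and a set $M$ of $m$ chores. The shares are $\bm s=(s_1,\dots,s_n)$ with $s_1\ge\dots\ge s_n>0$. Only their ratios matter, so we scale them as convenient. We write $s(A)=\sum_{i\in A}s_i$. An allocation $X=\langle X_1,\dots,X_n\rangle$ is a partition of $M$ into possibly empty bundles.

Agent $i$ has a nonnegative additive \emph{workload} $w_i$, and her cost for $S\subseteq M$ is $c_i(S)=g_i(w_i(S))$. Here $g_i(0)=0$ and $g_i(x)>0$ for $x>0$. Both $w_i$ and $g_i$ may differ between agents. Costs are the negatives of the valuations in \cite{ACL19}.

\begin{definition}[Elasticity]
Let $0\le\gamma\le\Gamma$ and $\Gamma>0$. An instance is a \emph{$[\gamma,\Gamma]$-instance} if
\[
t^\gamma g_i(x)\le g_i(tx)\le t^\Gamma g_i(x)\qquad\text{for all }i\in N,\ x>0,\ t\ge1 .
\]
\end{definition}

Each such $g_i$ is nondecreasing, and it is continuous on $(0,\infty)$. The $[1,1]$-instances are the additive ones. The $[0,1]$-instances allow every nondecreasing concave $g_i$, including those with a jump at $0$. When we use $x^\gamma$ as a cost, its value at $x=0$ is $0$, also for $\gamma=0$.

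A \emph{picking sequence} is a list of $m$ turns. On her turn, an agent receives a remaining chore for which her workload is smallest. Our sequences depend only on $\bm s$, $m$, $\gamma$ and $\Gamma$. We do not consider strategic behavior.

\subsection{WMMS Fairness}

\begin{definition}[Weighted MMS \cite{ACL19}]
The \emph{unfairness degree} and the \emph{weighted maxmin share} of agent $i$ are
\[
\F_i=\min_{\langle B_1,\dots,B_n\rangle}\ \max_{k\in N}\frac{c_i(B_k)}{s_k},
\qquad \WMMS_i=s_i\F_i ,
\]
where the minimum is over all allocations. A minimizer is a \emph{WMMS partition} of $i$. An allocation $X$ is \emph{$\alpha$-WMMS} if $c_i(X_i)\le\alpha\WMMS_i$ for every $i$.
\end{definition}

Let $\rho_{\gamma,\Gamma}(\bm s)$ be the infimum of those $\alpha$ for which every $[\gamma,\Gamma]$-instance with shares $\bm s$ has an $\alpha$-WMMS allocation. Let $\rho_n(\gamma,\Gamma)$ be its supremum over all share vectors of length $n$. One of the two parameters can be eliminated.

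\begin{lemma}\label{lem:power}
Let $s_i'=s_i^{1/\Gamma}$ for all $i$. Then $\rho_{\gamma,\Gamma}(\bm s)=\rho_{\gamma/\Gamma,1}(\bm s')^\Gamma$. A picking sequence with ratio $\alpha$ on $[\gamma/\Gamma,1]$-instances with shares $\bm s'$ has ratio $\alpha^\Gamma$ on $[\gamma,\Gamma]$-instances with shares $\bm s$.
\end{lemma}

\begin{proof}
Raise every share and every $g_i$ to the power $1/\Gamma$. This is a bijection between the two classes of instances. It leaves the workloads unchanged, and it raises all costs and all WMMS values to the power $1/\Gamma$.
\end{proof}

Unless $\Gamma$ is mentioned, we therefore take $\Gamma=1$ and $\gamma\in[0,1]$. We put
\[
d=\frac{1-\gamma}{2},\qquad \mu=\frac{1+\gamma}{2}=1-d=\gamma+d,\qquad \alpha_n=\frac{1+\sqrt{4n-3}}{2}.
\]
Note that $\alpha_n(\alpha_n-1)=n-1$.

\paragraph{Example}
In Table~\ref{tab:example}, agent 1 is additive and has $\WMMS_1=2$. Agents 2 and 3 pay $1$ for any nonempty bundle. In their view it is fairest to give everything to agent 1, so $\WMMS_2=\WMMS_3=1/2$. If either of them receives a chore, she pays twice her WMMS. Otherwise agent 1 pays $4$, which is twice hers.

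\begin{table}[h]
\centering
\begin{tabular}{ccc|ccc}
 & & & \multicolumn{3}{c}{Workloads}\\
Agent & Share & $g_i(x)$ & 1 & 2 & 3\\ \hline
1 & 2 & $x$ & 2 & 1 & 1\\
2 & 1 & $\min\{x,1\}$ & 2 & 1 & 1\\
3 & 1 & $\min\{x,1\}$ & 2 & 1 & 1
\end{tabular}
\caption{The agents agree on all workloads, yet no allocation is better than $2$-WMMS.}
\label{tab:example}
\end{table}

\section{Lower Bounds}

The example extends to any number of agents and any $\gamma$.

\begin{lemma}\label{lem:lower}
For every $n$, we have $\rho_n(\gamma,1)\ge n^d$ and $\rho_n(0,1)\ge\alpha_n$. The instances have $n$ chores, one additive agent, and $n-1$ agents with cost $|S|^\gamma$.
\end{lemma}

\begin{proof}
Let $s_1=1$ and $s_2=\dots=s_n=\sigma\le1$. Agent 1 is additive and chore $j$ costs her $s_j$, so $\WMMS_1\le1$. Every other agent $i$ has $c_i(S)=|S|^\gamma$. Placing all chores in the first bundle shows that $\WMMS_i\le\sigma n^\gamma$. In any allocation, either agent 1 receives everything or another agent pays at least $1$. Hence the ratio is at least
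\[
\min\Bigl\{1+(n-1)\sigma,\ \frac1{\sigma n^\gamma}\Bigr\}.
\]
For $\sigma=n^{-\mu}$, the first term is at least $n\sigma=n^d$ and the second equals $n^d$. For $\gamma=0$ and $\sigma=1/\alpha_n$, both equal $\alpha_n$.
\end{proof}

Next we define the quantity that governs an individual share vector. For $x>0$, let
\[
\psi(x)=\max\{x,x^{1/\gamma}\}\quad\text{if }\gamma>0,
\qquad
\psi(x)=\begin{cases}x&x\le1\\ \infty&x>1\end{cases}\quad\text{if }\gamma=0 .
\]
In both cases $\psi$ is nondecreasing and $\psi(2x)\ge2\psi(x)$. Given $\alpha>0$, define for $i,R\in[n]$ and $A\subseteq N$
\[
\Lambda_i(R)=\sum_{k=1}^R\psi\Bigl(\frac{s_k}{\alpha s_i}\Bigr),\qquad
f_i(R)=\frac1{\Lambda_i(R)},\qquad
f_A(R)=\sum_{i\in A}f_i(R),
\]
with $1/\infty=0$. The number $f_i(R)$ is nonincreasing in $i$ and in $R$, and nondecreasing in $\alpha$. Informally, if the first $R$ agents were to split one homogeneous divisible chore, agent $i$ could afford a fraction $f_i(R)$ of it within $\alpha$ times her WMMS, whatever her function $g_i$.

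\begin{definition}[Threshold]
A number $\alpha>0$ is \emph{sufficient} for $\bm s$ if $f_{[R]}(R)\ge1$ for every $R\in[n]$. The \emph{threshold} $\theta(\bm s)$ is the smallest sufficient number.
\end{definition}

The minimum exists because large numbers are sufficient, the case $R=1$ forces $\alpha\ge1$, and each $f_i(R)$ is right-continuous in $\alpha$.

\begin{lemma}\label{lem:vectorlower}
For every share vector, $\rho_{\gamma,1}(\bm s)\ge\theta(\bm s)/2$.
\end{lemma}

\begin{proof}
Let $0<\alpha<\theta(\bm s)/2$, and compute $\Lambda$ and $f$ at $\alpha$. Since $2\alpha$ is not sufficient and $\psi(2x)\ge2\psi(x)$, some $R$ has $f_{[R]}(R)<1/2$. By monotonicity in $i$, we get $\Lambda_i(R)>2R$ for all $i\ge R$.

Take $R$ chores. For agent $i$, let every chore have workload $x_i=\min\{1,\Lambda_i(R)/(2R)\}$, and let $g_i(x)=\alpha s_i\min\{x,x^\gamma\}$. This is a $[\gamma,1]$-instance. A bundle of workload at most $\psi(s_k/(\alpha s_i))$ costs her at most $s_k$, and
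\[
\sum_{k=1}^R\Bigl\lfloor\frac{\psi(s_k/(\alpha s_i))}{x_i}\Bigr\rfloor\ge\frac{\Lambda_i(R)}{x_i}-R\ge R ,
\]
where infinite terms are allowed. Thus she can distribute all chores so that bundle $k$ costs at most $s_k$, and $0<\WMMS_i\le s_i$.

Suppose that an allocation $X$ has ratio less than $\alpha$. Then $|X_i|x_i<1$ for every $i$. An agent with $x_i=1$ receives nothing, and this includes all $i\ge R$. Every other agent receives fewer than $2Rf_i(R)$ chores. So at most $2Rf_{[R]}(R)<R$ chores are allocated, a contradiction.
\end{proof}

\section{Approximation Algorithms}

Fix $\alpha>0$. We call agent $i$ \emph{active} if $\Lambda_i(1)<\infty$, in which case all $\Lambda_i(R)$ are finite. For $\gamma>0$ every agent is active. For $\gamma=0$ the active agents are those with $\alpha s_i\ge s_1$. The next lemma contains all that the algorithms need to know about the functions $g_i$.

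\begin{lemma}\label{lem:load}
For every active agent $i$ there is a nonnegative multiple $\ell_i$ of $w_i$, called her \emph{load}, such that for all $S\subseteq M$ and $R\in[n]$:
\begin{enumerate}
\item[(a)] $\ell_i(S)\le\Lambda_i(R)$ if $|S|\le R$ or $R=n$;
\item[(b)] $c_i(S)\le\max\{1,\ell_i(S)\}\cdot\alpha\WMMS_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $c_i(M)\le\alpha\WMMS_i$, take $\ell_i=0$. Otherwise $w_i(M)>0$ and $\F_i>0$. Let $\langle B_1,\dots,B_n\rangle$ be a WMMS partition of $i$, and let
\[
x=\sup\{y\ge0: g_i(y)\le\alpha\WMMS_i\}\le w_i(M).
\]
We claim that $x>0$. For $\gamma>0$ this holds because $g_i(y)\to0$ as $y\to0$. For $\gamma=0$ we have $c_i(B_k)\le s_1\F_i\le\alpha\WMMS_i$, so $w_i(B_k)\le x$ for every $k$, and one of these workloads is positive. By continuity, $g_i(x)=\alpha\WMMS_i$. Put $\ell_i=w_i/x$. Part (b) follows from monotonicity and from $g_i(tx)\le tg_i(x)$ for $t\ge1$.

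For (a), let $y=\ell_i(B_k)$. The elasticity bounds give $g_i(yx)\ge y\,g_i(x)$ if $y\le1$, and $g_i(yx)\ge y^\gamma g_i(x)$ if $y>1$. As noted, the second case does not occur when $\gamma=0$. Since $g_i(yx)\le s_k\F_i$ and $g_i(x)=\alpha s_i\F_i$, we obtain
\[
\ell_i(B_k)\le\psi\Bigl(\frac{s_k}{\alpha s_i}\Bigr).
\]
These bounds are nonincreasing in $k$, and $S$ meets at most $R$ of the bundles. Hence $\ell_i(S)\le\Lambda_i(R)$.
\end{proof}

\subsection{A Single Group}

A group of agents can stay within proportional bounds if it may leave a few chores behind. Algorithm~\ref{alg:shareout} achieves this by running the Jefferson apportionment order backwards and stopping early.

\begin{algorithm}[htbp]
\caption{$\ShareOut$ -- Turns for One Group}
\label{alg:shareout}
\begin{algorithmic}[1]
\REQUIRE The set $J$ of remaining chores, a group $G$ of $p$ agents, and weights $\pi_i>0$ with $\sum_{i\in G}\pi_i=1$.
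\STATE Give each $i\in G$ the tickets $1/\pi_i,\,2/\pi_i,\,3/\pi_i,\dots$
\STATE Order all tickets as $a_1\le a_2\le\cdots$, breaking ties by agent index.
\FOR{$j=|J|-p+1$ down to $1$}
\STATE The owner of $a_j$ picks a remaining chore of smallest workload to her.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:shareout}
$\ShareOut$ leaves at most $|G|-1$ chores, and each $i\in G$ receives workload at most $\pi_iw_i(J)$. The turns depend only on $|J|$, $G$ and the weights.
\end{lemma}

\begin{proof}
Only the workload bound needs proof. Ticket $a_j$ is used when $q=j+p-1$ chores remain. The number of tickets of value at most $q$ is $\sum_{i\in G}\lfloor\pi_iq\rfloor>q-p=j-1$, so $a_j\le q$.

Fix $i\in G$. For $0<x\le|J|$, let $\varphi(x)$ be her $\lceil x\rceil$-th largest workload of a chore in $J$. When she uses ticket $h/\pi_i$, she chooses among at least $\lceil h/\pi_i\rceil$ chores of $J$. As $\varphi$ is nonincreasing, the workload of her choice is at most
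\[
\varphi(h/\pi_i)\le\pi_i\int_{(h-1)/\pi_i}^{h/\pi_i}\varphi(x)\,dx .
\]
These intervals are disjoint and lie in $[0,|J|]$. The total is therefore at most $\pi_i\int_0^{|J|}\varphi=\pi_iw_i(J)$.
\end{proof}

Since a load is a multiple of a workload, the same bound holds for loads.

\subsection{General Shares}

By Lemma~\ref{lem:load}(a), the load of the chores left by a group is controlled by their number, whichever chores they are. Algorithm~\ref{alg:cascade} passes them to a group of agents with larger shares, and continues until agent 1 takes what remains.

\begin{algorithm}[htbp]
\caption{$\Cascade$ -- A Picking Sequence for General Shares}
\label{alg:cascade}
\begin{algorithmic}[1]
\REQUIRE Shares $\bm s$, the parameter $\gamma$, and a sufficient number $\alpha$.
\STATE Set $n_0=0$, $n_1=1$ and $\kappa=1$.
\WHILE{some $R\in[n]$ has $f_{[n_\kappa]}(R)\le1/2$}
\STATE Let $n_{\kappa+1}$ be the smallest such $R$, and increase $\kappa$ by one.
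\ENDWHILE
\STATE Set $R_k=n_{k+1}-1$ for $1\le k<\kappa$, and $R_\kappa=n$.
\FOR{$k=\kappa$ down to $1$}
\STATE Let $G_k$ be the set of active agents $i$ with $n_{k-1}<i\le n_k$.
\STATE Run $\ShareOut$ on the remaining chores with group $G_k$ and weights $f_i(R_k)/f_{G_k}(R_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis uses the fact that, as $R$ grows, $f_i(R)$ falls at least as fast in relative terms for agents with larger shares.

\begin{lemma}\label{lem:monotone}
If $i\le i'$ and $R\le R'$, then $f_i(R')f_{i'}(R)\le f_i(R)f_{i'}(R')$.
\end{lemma}

\begin{proof}
If $i'$ is inactive, both sides are zero. Otherwise both agents are active. Put $t=s_i/s_{i'}\ge1$ and $x_k=s_k/(\alpha s_i)$. The $k$-th term of $\Lambda_{i'}$ divided by the $k$-th term of $\Lambda_i$ is $\psi(tx_k)/\psi(x_k)$. For $\gamma=0$ this quotient equals $t$. For $\gamma>0$ it is nondecreasing in $x_k$, because $y\mapsto\ln\psi(e^y)=\max\{y,y/\gamma\}$ is convex. In either case it is nonincreasing in $k$. Hence $\Lambda_{i'}(R)/\Lambda_i(R)=f_i(R)/f_{i'}(R)$ is nonincreasing in $R$.
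\end{proof}

\begin{theorem}\label{thm:vector}
If $\alpha$ is sufficient for $\bm s$, then $\Cascade$ returns a $4\alpha$-WMMS allocation on every $[\gamma,1]$-instance with shares $\bm s$. Consequently,
\[
\theta(\bm s)/2\le\rho_{\gamma,1}(\bm s)\le4\,\theta(\bm s).
\]
\end{theorem}

\begin{proof}
For $R\le n_k$ we have $f_{[n_k]}(R)\ge f_{[n_k]}(n_k)\ge1$. So the numbers $n_k$ increase strictly, the loop ends, and $R_k\ge n_k$.

Fix $k$, and let $P=[n_{k-1}]$. By the choice of $n_k$ we have $f_P(n_k)\le1/2$; this also holds for $k=1$, where $P$ is empty. Sufficiency then gives $f_{G_k}(n_k)\ge1/2$. Summing Lemma~\ref{lem:monotone} over $i\in P$ and $i'\in G_k$ yields
\[
f_P(R_k)\,f_{G_k}(n_k)\le f_P(n_k)\,f_{G_k}(R_k),
\]
and therefore $f_P(R_k)\le f_{G_k}(R_k)$. By the choice of $R_k$, these two numbers add up to $f_{[n_k]}(R_k)>1/2$. Thus
\[
f_{G_k}(R_k)>1/4 .
\]

Let $J$ be the set of chores that remain when $G_k$ starts. If $k<\kappa$, Lemma~\ref{lem:shareout} gives $|J|\le|G_{k+1}|-1\le R_k$. If $k=\kappa$, then $R_k=n$. In both cases $\ell_i(J)\le\Lambda_i(R_k)$ for $i\in G_k$, by Lemma~\ref{lem:load}(a). So agent $i$ receives load at most
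\[
\frac{f_i(R_k)}{f_{G_k}(R_k)}\,\Lambda_i(R_k)=\frac1{f_{G_k}(R_k)}<4 .
\]
She belongs to only one group, so her cost is at most $4\alpha\WMMS_i$ by Lemma~\ref{lem:load}(b). Agents outside the groups receive nothing, and $G_1=\{1\}$ leaves no chore. The lower bound is Lemma~\ref{lem:vectorlower}.
\end{proof}

\subsection{The Worst Shares}

To bound the threshold, we treat every agent as though her cost were $x^\mu$, where $\mu$ is the midpoint of $[\gamma,1]$. When two workloads differ by a factor of at most $L$, this misjudges the ratio of their costs by a factor of at most $L^d$.

\begin{lemma}\label{lem:theta}
Let $V=\sum_{k\in N}(s_k/s_1)^{1/\mu}$ and $L=\min\{n,2n/V\}$. Then $\theta(\bm s)\le2L^d$.
\end{lemma}

\begin{proof}
Let $v_k=(s_k/s_1)^{1/\mu}\le1$ and $\alpha=2L^d$, and note that $L\ge1$. If $1/L\le x\le L$, then $x^\mu/L^d\le\min\{x,x^\gamma\}$, because $\mu=1-d=\gamma+d$. Hence
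\begin{equation}\label{eq:mid}
\psi(x^\mu/\alpha)\le\tfrac12\,\psi(x^\mu/L^d)\le x/2 .
\end{equation}

Fix $R\in[n]$. Let $A=\{i\le R: v_i\ge1/L\}$ and $U=\sum_{i\in A}v_i$. We claim that $U\ge R/L$. If $L=n$, then $U\ge v_1=1\ge R/L$. Otherwise $L=2n/V$, and since the $v_k$ are nonincreasing, $\sum_{k\le R}v_k\ge RV/n=2R/L$. The agents outside $A$ contribute at most $R/L$ to this sum, which proves the claim.

For $i\in A$ and $k\le R$, apply \eqref{eq:mid} with $x=\max\{v_k,1/L\}/v_i$. This number lies in $[1/L,L]$ and satisfies $x^\mu\ge s_k/s_i$. Summing over $k$ gives
\[
\Lambda_i(R)\le\frac{U+R/L}{2v_i}\le\frac U{v_i}.
\]
Thus $f_A(R)\ge1$, and $\alpha$ is sufficient.
\end{proof}

\begin{theorem}\label{thm:worst}
For all $n$ and all $0\le\gamma\le\Gamma$ with $\Gamma>0$,
\[
n^{(\Gamma-\gamma)/2}\le\rho_n(\gamma,\Gamma)\le8^\Gamma n^{(\Gamma-\gamma)/2}.
\]
If $\gamma<\Gamma$ are fixed and $n\to\infty$, then $\rho_n(\gamma,\Gamma)=(1+o(1))\,n^{(\Gamma-\gamma)/2}$. Both upper bounds are achieved by picking sequences.
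\end{theorem}

\begin{proof}
By Lemma~\ref{lem:power} we may assume $\Gamma=1$. The first statement follows from Lemma~\ref{lem:lower}, Theorem~\ref{thm:vector} and Lemma~\ref{lem:theta}. For $\gamma=0$, the second follows from Theorem~\ref{thm:concave} below, whose proof does not use this theorem.

Let $0<\gamma<1$ and $\epsilon>0$. We give a picking sequence with ratio $(1+4\epsilon)n^d$ whenever $n$ exceeds a bound depending only on $\gamma$ and $\epsilon$. Scale the shares so that $s_1=1$, and put $b=1/\gamma$ and $K=2\cdot8^{1/d}$. If $V=\sum_ks_k^{1/\mu}\ge K$, then $\theta(\bm s)\le2(2n/K)^d=n^d/4$, so $\Cascade$ has ratio $n^d$. From now on let $V<K$, and compute all loads at $\alpha=n^d$.

\medskip\noindent\emph{Large and small agents.}
Since $b>1/\mu$, we can fix $\eta\in(0,1)$ with $K\eta^{b-1/\mu}\le\epsilon$ and $K\eta^{d/\mu}\le\epsilon$. Let
\[
T=\{i:s_i\ge\eta\},\qquad H=\{i:s_i\le n^{-\mu}/\eta\},\qquad A=s(T).
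\]
Then $1\le A\le|T|\le K\eta^{-1/\mu}$. For large $n$, the sets $T$ and $H$ are disjoint and $\alpha\eta\ge1$. We need three estimates:
\begin{align}
s(N)&\le V^\mu n^{1-\mu}\le Kn^d,\label{eq:total}\\
\textstyle\sum_{k}s_k^b&\le A+V\eta^{b-1/\mu}\le(1+\epsilon)A,\label{eq:power}\\
s(N\setminus H)&\le V\,(n^{-\mu}/\eta)^{-d/\mu}\le\epsilon n^d.\label{eq:rest}
\end{align}
The first is H\"older's inequality. The second uses $s_k^b\le s_k$ on $T$ and $s_k<\eta$ outside $T$. The third uses $s_k=s_k^{1/\mu}s_k^{-d/\mu}$.

For $i\in H$ put $y_i=n^\mu s_i\le1/\eta$, so that $(\alpha s_i)^b=y_i^b/n$. From $\psi(x)\le x+x^b$, \eqref{eq:total} and \eqref{eq:power}, we get
\begin{equation}\label{eq:small}
\Lambda_i(n)\le\frac{Kn^\mu}{y_i}+\frac{(1+\epsilon)An}{y_i^b}\le\frac{(1+2\epsilon)An}{y_i^b}.
\end{equation}
The last step holds once $K\eta^{1-b}n^\mu\le\epsilon n$, which is true for large $n$ because $\mu<1$.

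\medskip\noindent\emph{The small agents pick.}
If $f_H(n)<1$, skip this stage and put $R=n$. Otherwise let $G$ be the shortest initial segment of $H$ with $f_G(n)\ge1$, let $q$ be its last agent, and put $R=q-1$. Run $\ShareOut$ on $M$ with group $G$ and weights $f_i(n)/f_G(n)$. Every member receives load at most $1$, and at most $|G|-1\le R$ chores remain.

In both cases the set $J$ of remaining chores satisfies $\ell_i(J)\le\Lambda_i(R)$ for all $i$, and $f_{H\cap[R]}(n)<1$. By \eqref{eq:small}, the latter implies $\sum_{i\in H\cap[R]}y_i^b\le(1+2\epsilon)An$. H\"older's inequality and $A\ge1$ give
\[
\sum_{i\in H\cap[R]}y_i\le n^{1-\gamma}\bigl((1+2\epsilon)An\bigr)^\gamma\le(1+2\epsilon)An .
\]
Together with \eqref{eq:rest}, this shows that $s([R])\le(1+3\epsilon)An^d$.

\medskip\noindent\emph{The large agents pick.}
For $i\in T$ we have $\alpha s_i\ge s_1$, so $\Lambda_i(R)=s([R])/(\alpha s_i)\le(1+3\epsilon)A/s_i$. Run $\ShareOut$ on $J$ with group $T$ and weights $s_i/A$. Every member receives load at most $1+3\epsilon$. Fewer than $|T|$ chores remain, and agent 1 takes them. This adds at most $\Lambda_1(|T|)=A/n^d$ to her load, which is at most $\epsilon$ for large $n$.

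All loads are at most $1+4\epsilon$, and Lemma~\ref{lem:load}(b) completes the proof.
\end{proof}

\section{Restricted Cases}

We now look more closely at the two ends of the range, $\gamma=1$ and $\gamma=0$.

\subsection{Additive Costs}

For $\gamma=1$ and $\alpha=1$, we have $f_i(R)=s_i/s([R])$. Hence $\theta(\bm s)=1$ for every share vector. In this case $\Cascade$ closes a group as soon as the cumulative share has doubled, and the weights within a group are proportional to the shares. These are rational computations of polynomial size, so Theorem~\ref{thm:vector} gives the following.

\begin{corollary}\label{cor:additive}
For additive costs and arbitrary shares, there is a picking sequence that depends only on the shares and on $m$ and always yields a $4$-WMMS allocation. For rational shares it can be computed in time polynomial in $m$ and in the encoding length of the shares.
\end{corollary}

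By Lemma~\ref{lem:power}, the ratio $4^p$ is achievable whenever all agents have $g_i(x)=x^p$ for a common $p>0$.

\subsection{Concave Costs}

For $\gamma=0$, the instance of Lemma~\ref{lem:lower} is the worst one for every $n$. The best ratio is the golden ratio for two agents, $2$ for three agents, and $3$ for seven agents.

\begin{theorem}\label{thm:concave}
For every $n$,
\[
\rho_n(0,1)=\alpha_n=\frac{1+\sqrt{4n-3}}2 .
\]
A picking sequence achieves this ratio on all $[0,1]$-instances, and in particular whenever every $g_i$ is nondecreasing and concave. No smaller ratio can be guaranteed for all shares, even if all costs are budget-additive, that is, of the form $\min\{w_i(S),b_i\}$.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. For $\gamma=0$ the small agents there have cost $\min\{|S|,1\}$, and an additive cost is budget-additive with a large budget.

For the upper bound, let $\alpha=\alpha_n$, $s_1=1$ and $S=s(N)$. The active agents are those with $s_i\ge1/\alpha$; let them be $1,\dots,t$. For them $\Lambda_i(R)=s([R])/(\alpha s_i)$. By Lemma~\ref{lem:load}(b), it suffices to allocate all chores to active agents with loads at most $1$. Put $Z=s_2+\dots+s_t$. Since $(n-1)/\alpha=\alpha-1$,
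\begin{equation}\label{eq:S}
S\le1+Z+\frac{n-t}\alpha=\alpha+Z-\frac{t-1}\alpha .
\end{equation}
If $t=1$, then $\ell_1(M)\le S/\alpha\le1$, and agent 1 takes everything. Let $t\ge2$.

\medskip\noindent\emph{Case 1: $\alpha Z<S$.}
Run $\ShareOut$ on $M$ with group $[t]$, weights $\pi_i=\alpha s_i/S$ for $2\le i\le t$, and $\pi_1=1-\alpha Z/S$. Agents $2,\dots,t$ receive load at most $1$. Agent 1 also takes the at most $t-1$ chores left over. By Lemma~\ref{lem:load}(a) and \eqref{eq:S},
\begin{align*}
\alpha\,\ell_1(X_1)&\le(S-\alpha Z)+(1+Z-s_t)\\
&\le\alpha-(\alpha-2)(Z-s_t)-\Bigl[(\alpha-1)s_t+\frac{t-1}\alpha-1\Bigr].
\end{align*}
The bracket is nonnegative because $s_t\ge1/\alpha$ and $t\ge2$. The product $(\alpha-2)(Z-s_t)$ is zero if $t=2$. If $t\ge3$, then $n\ge3$ and $\alpha\ge2$, so the product is nonnegative. Hence $\ell_1(X_1)\le1$.

\medskip\noindent\emph{Case 2: $\alpha Z\ge S$.}
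Let $q\le t$ be smallest with $\alpha(s_2+\dots+s_q)\ge S$. Run $\ShareOut$ on $M$ with group $\{2,\dots,q\}$ and weights proportional to the shares. Then $\pi_i\le\alpha s_i/S$, so every member receives load at most $1$. Agent 1 takes the at most $q-2$ chores left over. If $q=2$, we are done.

Otherwise $n\ge3$ and $\alpha\ge2$. Put $\sigma=s_{q-1}$ and $Y=s_2+\dots+s_{q-1}$. By the choice of $q$, we have $\alpha Y<S\le1+Y+(n-2)\sigma$. Therefore
\[
\alpha\,\ell_1(X_1)\le s([q-2])=1+Y-\sigma\le1-\sigma+\frac{1+(n-2)\sigma}{\alpha-1}.
\]
The right side is affine in $\sigma\in[0,1]$. It equals $\alpha/(\alpha-1)\le\alpha$ at $\sigma=0$, and $(n-1)/(\alpha-1)=\alpha$ at $\sigma=1$. Again $\ell_1(X_1)\le1$.
\end{proof}

\section{Subadditive Costs}

Concave functions of workload form a small part of the subadditive costs. Nevertheless, they are asymptotically the hardest part unless the number of chores is very large. In this section each $c_i$ is any monotone subadditive set function with $c_i(\emptyset)=0$, and WMMS is defined as before. The result concerns existence only.

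\begin{theorem}\label{thm:subadditive}
Every instance with $n$ agents, $m\ge1$ chores and monotone subadditive costs has a $(\sqrt n+2\ln m)$-WMMS allocation. If $m\ge n$ and $\ln m=o(\sqrt n)$, the best ratio that can be guaranteed for all such instances is $(1+o(1))\sqrt n$.
\end{theorem}

\begin{proof}
Let $s(N)=1$ and $\alpha=\sqrt n+2\ln m$. Subadditivity gives $c_1(M)\le\F_1$. So if $\alpha s_1\ge1$, agent 1 can take everything, as in the algorithm $\mathsf{Naive}$ of \cite{ACL19}.

Suppose that $\alpha s_1<1$, and let $T=\{i:\alpha s_i\ge s_1\}$, which contains agent 1. Every agent outside $T$ has share less than $1/\alpha^2$. Hence $\alpha\,s(T)\ge\alpha-n/\alpha\ge2\ln m$.

Fix $i\in T$. Start with the partition of $N$ into singletons, and merge two parts whenever their total share is at most $\alpha s_i$. In the end every part has share at most $\alpha s_i<1$, so there are at least two parts. Any two have total share above $\alpha s_i$, so there are fewer than $2/(\alpha s_i)$ parts. Merge the bundles of her WMMS partition in the same way. By subadditivity and monotonicity, every subset of a merged bundle costs her at most $\alpha\WMMS_i$.

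Now let the agents of $T$ come one at a time. Each chooses her merged bundle that contains the most remaining chores, and takes those chores. The number of chores left at the end is at most
\[
m\prod_{i\in T}\Bigl(1-\frac{\alpha s_i}2\Bigr)<m\,e^{-\alp s(T)/2}\le1,
\]
so it is zero. For the matching lower bound, add chores of zero workload to the instance of Lemma~\ref{lem:lower} with $\gamma=0$.
\end{proof}

Some dependence on $m$ is necessary, by the lower bound of $n$ for equal shares in \cite{LWZ23}.

\section{Conclusions}

The constant WMMS guarantee for chores depends on the agents converting workload into cost in nearly the same way. When their elasticities range over a fixed interval of positive width $\Gamma-\gamma$, the best ratio is asymptotic to $n^{(\Gamma-\gamma)/2}$. In the worst case over shares, picking sequences attain this ratio asymptotically, and for concave costs they attain the best ratio exactly.

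Our results do not determine the best constant for $\gamma=\Gamma$, nor in the transition range where $\Gamma-\gamma$ is of order $1/\log n$. It also remains to close the factor of $8^\Gamma$ for individual share vectors.

\end{document}
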